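# CONTACT AS A SOURCE OF PREDICTABILITY BIAS IN SMOOTH FEATURE-PREDICTIVE WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model that learns its own prediction target can lower its loss by omitting factors that are hard to predict. This *predictability bias* is usually explained by noise, distractors, or a narrow latent space. We prove that contact alone produces it, and that the omitted factor is the manipulated object. We study deterministic worlds in which a position-controlled hand can nudge objects, a condition that we verify for pick-and-place and for quasi-static frictional pushing. Suppose a contact of depth $w$ moves an object by about $w^\beta$, and the predictor's action derivatives of order $s>\beta$ are bounded by $M$. For every encoder and every latent width, object energy $v\le M^2$ then costs prediction error at least of order $v(\sqrt v/M)^{(2\beta+1)/(s-\beta)}$. This rate is attained for large $M$ and bounded $v$ when the dynamics has no worse singularity and the latent can hold the state. With population SIGReg, an unrestricted encoder, and a fixed-depth GELU or SiLU predictor with weight decay $\eta\to0$, near-optimal models have object energy at most $\eta^{1-o(1)}$. Under whitening and further stated conditions, we determine how much object supervision restores the object. We also prove that any positive weight asymptotically aligns the native planning score with the task cost, up to a hand-only term.

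## 1 INTRODUCTION

End-to-end joint-embedding world models train the encoder that supplies their prediction targets (Maes et al., 2026). The loss therefore influences what the representation contains. Anonymous (2027) names the resulting preference *predictability bias* and proves that a whitened representation concentrates on a factor with a spectral advantage. That paper also finds that state supervision improves planning in four simulated control tasks.

Its theory and its control experiments concern different worlds. The theorem needs the task variables to be noisier than some competing factor, and it sets deterministic, fully observed dynamics aside. In a noise-free simulator, every feature of the next state is a function of the current state and action. A latent with hundreds of coordinates also has ample room for a hand and a block. Yet Ren et al. (2026) report that three end-to-end objectives, including one with SIGReg, lose the pushed block in PushT. Why would a wide model of a deterministic world discard the variable that the task is about?

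We show that movability is enough. Consider actions that reach progressively closer to an object and then withdraw to the same final hand pose. Before contact they all have the same outcome, so an accurate prediction is constant along this family. A predictor with $s$ bounded derivatives can then change by only $O(w^s)$ at contact depth $w$, while the object moves by about $w^\beta$. Crossing the workspace takes about $w^{-\beta}$ such nudges, which together change the latent by $O(w^{s-\beta})$. When $s>\beta$, an exactly predicted latent must ignore the object everywhere. We turn this observation into a sharp inequality that needs no regularity of the encoder.

The paper makes three contributions, all for population objectives and a position-controlled hand:

- Under a nudging condition, we bound the prediction error of every encoder from below by its object energy, with constants independent of latent width. The bound is sharp for pick-and-place and for a pushed slider.
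- We deduce that near-optimal models erase movable objects. This holds under whitening, and for population SIGReg with smooth multilayer predictors as weight decay vanishes.
- Under whitening, we find the law by which supervision restores the object in worlds where our bound is sharp. When next states stay within the training distribution, we prove that supervision aligns the native score in the limit of expressive predictors.

## 2 RELATED WORK

**Selection by predictability.** Sobal et al. (2022) show that joint-embedding models can prefer a static background to a moving agent. Anonymous (2027) bounds the energy outside a predictively advantaged factor, assuming whitening and invariant factor subspaces. We use that paper's residual energy and target reward. Chen (2026) constructs processes with unequal refresh rates on which every optimum loses a fixed task, and gives a finite action-conditioned example. Zhang et al. (2026) relate selection to the variance of the next embedding given the state and action. That variance is zero for every encoder in our setting. In the positive direction, Klindt et al. (2026) prove recovery of the state in Gaussian worlds.

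**Lost objects and state targets.** The closest work is Ren et al. (2026), who observe the loss of manipulated objects and connect it to contact. Their analysis uses linear encoders and predictors, and content is lost there when factors compete for too few coordinates. Our bounds cover nonlinear models at every width. Anonymous (2027) and Hara & Suzuki (2026) train with state targets. The former proves score alignment assuming a quadratic prediction reward, a matched target operator, and Gaussian residuals. Hu et al. (2026) show that decodability alone does not give alignment.

**Learning through contact.** Contact is known to be hard to fit in fixed physical coordinates (Parmar et al., 2021). Learned coordinates can remove some singularities: Teng et al. (2026) embed hybrid systems in continuous latent vector fields. We quantify what an encoder must give up to make the dependence on *actions* smooth.

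Our chaining step follows the classical principle that a function with sufficiently small difference quotients is constant (Brezis, 2002), in the pointwise style of Hajłasz (1996). Our SIGReg comparison model is a Gaussian analogue of a design curve (Ehler & Gröchenig, 2023).

## 3 WHEN DETERMINISM DOES NOT IMPLY PREDICTABILITY

This section defines the world and the nudging condition, states the price of encoding an object, and applies it to the training objective. Proofs are in Appendix A.

### 3.1 The hand is commanded and the object responds

The state $x=(q,p)$ consists of a hand pose $q\in Q=[0,1]^n$ and object coordinates $p\in\mathbb R^m$. An action $a=(u,b)$ consists of a *stroke* $u$ in a box $U$ and a final hand pose $b\in Q$. It represents an action chunk or a manipulation primitive. For a Borel map $\Phi$, the next state is

$$x'=(b,\Phi(x,a)).$$

Training samples $(q,p,u,b)$ are uniform on $Q\times P\times U\times Q$, where $P=[0,1]^m$. We write $X$ and $X'$ for the sampled states. Densities on these boxes are taken relative to the uniform law.

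An encoder is any Borel map $f:Q\times\mathbb R^m\to\mathbb R^d$ with $f(X)\in L^2$. This includes image encoders composed with a renderer. It is *white* if $f(X)$ has mean zero and covariance $I_d$. The prediction risk and the *object energy* are

$$L(f,g)=\mathbb E\|g(f(X),a)-f(X')\|^2,\qquad v(f)=\mathbb E\|f(X)-\mathbb E[f(X)\mid q]\|^2.$$

Thus $v(f)=0$ means that the latent is almost surely a function of the hand alone.

Let $Y(p)=\sqrt{12}\,(p-\tfrac12\mathbf 1)$ be the standardized object pose, and put $\mathcal T_Y(f)=\|\mathbb E[Yf(X)^\top]\|_F^2$. For white $f$, the best affine readout of $Y$ has risk $m-\mathcal T_Y(f)$. Bessel's inequality gives $\mathcal T_Y(f)\le\min\{m,v(f)\}$.

For an integer $s\ge1$, let $\mathcal G_s(M)$ be the class of Borel predictors with the following property. For each $z$, the restriction of $g(z,\cdot)$ to any unit-speed segment has an $M$-Lipschitz derivative of order $s-1$. The dependence on $z$ is unrestricted.

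### 3.2 Gentle contacts connect neighboring object poses

Our main assumption says that nearby object poses can be nudged to a common outcome.

**Assumption N (nudges of order $\beta\ge0$).** There are $\kappa,w_0\in(0,1]$ with the following property. For each $0<w\le w_0$ and $(b,p)\in Q\times P$, there is a random triple $(q,u_0,e)$ with $\|e\|=1$. Draw $t$ independently and uniformly from $[-w,w]$, and set $u_t=u_0+te$. Let $\pi_{b,p}$ be the law of the outcome $\Phi((q,p),(u_t,b))$. Then:

- **(N1)** The outcome equals $p$ whenever $t<0$.
- **(N2)** The pair $(q,u_t)$ lies in $Q\times U$ and has density at most $1/(\kappa w)$.
- **(N3)** If $p,\tilde p\in P$ differ in one coordinate, by at most $\kappa w^\beta$, then the common part $\pi_{b,p}\wedge\pi_{b,\tilde p}$ has mass at least $\kappa$.

Here $t$ is the contact depth. Grasping has order $0$ and rigid pushing has order $1$ (Section 5). Nothing is assumed about other strokes, which may cause sliding or collisions.

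Matching upper bounds need the dynamics to have no worse singularity. We use the convention $t_+^0=\mathbf 1_{t>0}$.

**Assumption S (singularities of order $\beta$).** There are smooth functions $\Psi$ and $\tau_j(x,a)$ such that

$$\Phi=\Psi\big(x,a,(\tau_1)_+^\beta,\dots,(\tau_k)_+^\beta\big),\qquad \Pr(|\tau_j|\le w)=O(w).$$

Statements about planning need the training data to cover the next states.

**Assumption C (covered outcomes).** The state $X'$ lies in $Q\times P$ and has density at most some $\Lambda<\infty$.

### 3.3 Object energy has a price in every coordinate system

For $s>\beta$, define

$$\nu=\frac{2\beta+1}{s-\beta}.$$

**Theorem 1 (The price of an object).** *Suppose Assumption N holds and $s>\beta$.*

*(a) There is $c>0$, depending only on the world and $s$, such that every encoder of every width and every $g\in\mathcal G_s(M)$ satisfy*

$$\boxed{L(f,g)\ \ge\ c\,v(f)\,\min\Big\{1,\frac{\sqrt{v(f)}}{M}\Big\}^{\nu}.}\tag{1}$$

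*(b) Suppose also that Assumption S holds and $d\ge m+n$. There is $M_0$ such that, for all $M\ge M_0$ and $0<r\le m$, some white encoder and some $g\in\mathcal G_s(M)$ satisfy*

$$v(f)=\mathcal T_Y(f)=r,\qquad L(f,g)\le C\,r\,(\sqrt r/M)^\nu.$$

*The constant $C$ depends only on the world and $s$, while $M_0$ may also depend on $d$.*

The condition $s>\beta$ is necessary. If $s\le\beta$, the encoder in part (b) has zero loss for large $M$. Part (a) does not use whitening, and it remains true if the predictor reads the true state. It also extends to training densities bounded below by a positive constant, with $v$ still measured under the uniform law.

Piecewise-affine predictors are not smooth, but they cannot place their kinks along a curved contact surface. Call the nudges *curved* if, conditionally on $q$, the segment $\{u_t:|t|\le w\}$ meets any given hyperplane with probability at most $\sqrt w/\kappa$.

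**Proposition 2 (Piecewise-affine predictors).** *Suppose Assumption N holds with curved nudges. Suppose each map $u\mapsto g(z,(u,b))$ is continuous and is affine on the cells of an arrangement of at most $K\ge1$ hyperplanes. Then $L(f,g)\ge cK^{-4\beta-2}v(f)$, where $c>0$ depends only on the world.*

Every finite ReLU network satisfies the hypothesis on $g$ for some $K$.

### 3.4 Optimal self-prediction declines to pay this price

The consequence under whitening is immediate. Let $\psi_1,\psi_2,\dots$ be centered orthonormal polynomials on $Q$, starting with the $n$ standardized coordinates, and write $\psi=(\psi_1,\dots,\psi_d)$. The model $f=\psi(q)$, $g=\psi(b)$ is white and has zero loss. Hence, under Assumption N, for $s>\beta$, every width, and every sufficiently large $M$, **each white minimizer over $\mathcal G_s(M)$ has $v(f)=0$**. A model with excess risk $\xi$ has

$$v(f)\le C(M^\nu\xi)^{2/(2+\nu)}.$$

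Under Assumption C, a minimizer's prediction is almost surely a function of $b$. The native planner then gives the same score to almost all strokes that end at the same hand pose.

SIGReg (Balestriero & LeCun, 2025) could behave differently, because object coordinates might help the latent to look Gaussian. We write its population form as

$$\mathcal R(f)=\int\Big|\mathbb E e^{i\langle\omega,f(X)\rangle}-e^{-\|\omega\|^2/2}\Big|^2\mu(d\omega),$$

where $\mu$ is a finite measure with bounded support. This includes uniformly random directions with a finite frequency grid. Let $g_\theta$ be a multilayer perceptron with $D\ge1$ hidden layers of arbitrary finite widths and GELU or SiLU activations. The objective is

$$\mathcal J_\eta(f,\theta)=L(f,g_\theta)+\alpha\mathcal R(f)+\eta\|\theta\|^2.$$

**Theorem 3 (Erasure under SIGReg and weight decay).** *Suppose Assumption N holds with any order $\beta$. Fix $d$, $D$, $\mu$, $\alpha>0$ and $\varepsilon\in(0,1)$. There are $\delta,\eta_0>0$ such that, for $0<\eta\le\eta_0$, every model with $\mathcal J_\eta\le\inf\mathcal J_\eta+\eta^{1-\delta}$ satisfies*

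$$v(f)\le\eta^{1-\varepsilon},\qquad \mathcal R(f)\le\eta^{1-\varepsilon}.$$

The latent thus passes the regularizer's test while its object energy vanishes. Movability is essential. If the object is bolted down, so that $\Phi=p$, models with $v(f)$ close to $d$ meet the same optimality tolerance (Appendix A.3).

## 4 A STATE TARGET RESTORES THE OBJECT AND THE SCORE

We now add an affine object readout with weight $\lambda>0$. After optimizing the readout, the objective over white encoders and $g\in\mathcal G_s(M)$ is

$$\mathcal F_\lambda(f,g)=L(f,g)+\lambda\big(m-\mathcal T_Y(f)\big).$$

The hand-only model has value $\lambda m$. We call $\lambda\mathcal T_Y-L$ the *gain* over that model.

**Proposition 4 (Retention law).** *Under the hypotheses of Theorem 1(b), let $M\ge M_0$ and $\lambda>0$. Every model that achieves at least half of the supremal gain satisfies*

$$\mathcal T_Y(f)\asymp\min\{1,\ M^2\lambda^{2/\nu}\},$$

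*with constants independent of $d$, $M$ and $\lambda$.*

The weight needed to retain a constant fraction of the object is therefore of order $M^{-\nu}$.

Readability alone does not settle planning. The other $d-m$ coordinates could contain oscillatory functions of the object, and these would enter the native score

$$\widehat S(a)=\|g(f(X),a)-f(X_{\rm goal})\|^2.$$

The contact price removes such functions, because the target does not pay for them.

Consider a sampling planner with a uniform initial state and a uniform goal. In each of a fixed number of rounds, it draws a fixed number of candidates and executes one with the least score. The pool is independent of the past and the goal. Each candidate is marginally uniform, and candidates may share a final hand pose.

**Theorem 5 (Supervision aligns the native score).** *Suppose Assumptions N and C hold, $d\ge m+n$, and $s>2\beta+\frac12$. Fix any $\lambda>0$. As $M\to\infty$, let $(f_M,g_M)$ be within $o(M^{-\nu})$ of $\inf\mathcal F_\lambda$. Then $L(f_M,g_M)\to0$, and there are orthogonal matrices $O_M$ and maps $\phi_M:Q\to\mathbb R^{d-m}$ such that*

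$$\mathbb E\big\|O_Mf_M(X)-\big(Y(p),\phi_M(q)\big)\big\|^2\to0.\tag{2}$$

*For every candidate $a=(u,b)$ in every round, with true object outcome $p'$,*

$$\mathbb E\Big|\widehat S(a)-\|Y(p')-Y(p_{\rm goal})\|^2-\|\phi_M(b)-\phi_M(q_{\rm goal})\|^2\Big|\to0.\tag{3}$$

*In particular, the expected excess object cost of the executed candidate, relative to the best candidate with the same final hand pose, tends to zero.*

Without labels, the optimal score ignores the stroke however large $M$ is. With any fixed positive label weight, it asymptotically ranks strokes by their true cost.

## 5 PUSHING AND GRASPING

**Pick-and-place.** Here $m=2$ and $u=(y_0,y_1)\in[-1,2]^2\times[0,1]^2$. If $\|y_0-p\|<\frac12$, the object is grasped and placed at $y_1$. Otherwise it stays where it is.

**Slider.** Here $m=1$, $u\in[-1,2]$ and $\Phi=\max\{p,u\}$.

**Planar pushing.** Rigid objects with piecewise smooth boundaries, such as a T-shaped block, have poses in a box on which no two of them touch. For a stroke $u=(y_0,y_1)$, a point finger is lowered at $y_0$, slides straight to $y_1$, and is lifted and parked at $b$. Both points range over a square whose interior contains the objects. Motion follows the quasi-static ellipsoidal model with positive finger friction (Lynch et al., 1992).

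Appendix B verifies the properties in Table 1.

| World | $\beta$ | Verified assumptions | $s$ | Least risk at object energy $r$ |
|---|---|---|---|---|
| Pick-and-place | 0 | N (curved), S, C | 1 | $\asymp r^{3/2}/M$ |
| Slider | 1 | N, S | 2 | $\asymp r^{5/2}/M^3$ |
| Planar pushing | 1 | N (curved if each object has a curved boundary arc) | 2 | $\gtrsim r^{5/2}/M^3$ |

Table 1: Consequences of Theorem 1 for $0<r\le m$, $d\ge m+n$ and large $M$.

## 6 LIMITATIONS

The results concern population optima over unrestricted encoders. The price falls as $M$ grows, so a finite training run may keep an object that the optimum discards. Indeed, the unsupervised models of Anonymous (2027) retain substantial object information. We do not analyze training dynamics, stop-gradient targets, or finite-batch SIGReg. Theorem 3 treats multilayer perceptrons rather than transformers.

The model requires a position-controlled hand, actions with more freedom than the final hand pose, and data that include near misses. For planar pushing we verify only Assumption N, so we do not claim a matching rate there. Proposition 2 does not cover flat contact faces.

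Theorem 5 assumes whitening and a nonadaptive candidate pool. Its comparison model also uses the unrestricted dependence of $g$ on $z$.

## 7 CONCLUSION

Predictability bias can arise without noise, a distractor, or a shortage of coordinates. For a smooth predictor, an object that can be nudged carries a prediction cost that no encoder avoids, while features of a commanded hand are free. In the settings studied here, optimal self-prediction therefore removes the movable objects. Under the conditions of Theorem 5, a state target pays for the object's pose, and the same cost keeps the remaining coordinates from distorting the planning score.

## A ASSUMPTIONS AND PROOFS

We prove the lower bounds for any Borel predictor $G(x,a)$ that reads the true state, with $L=\mathbb E\|G(X,a)-f(X')\|^2$. A latent predictor is the special case $G(x,a)=g(f(x),a)$.

Conversely, suppose $f$ is injective on $Q\times P$. Then $G$ defines a latent predictor by $g(f(x),a)=G(x,a)$, with $g=0$ off $f(Q\times P)$. This predictor is Borel, because an injective Borel map between standard Borel spaces has Borel range and Borel inverse (Kechris, 1995, Section 15.A).

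### A.1 The nudge inequality

**Lemma 1.** *Suppose Assumption N holds. Fix $s\ge1$, $w\le w_0$ and $\epsilon\ge0$. Suppose that for each $(b,p)$, outside a set of triples $(q,u_0,e)$ of probability at most $\kappa/4$, the curve $t\mapsto G((q,p),(u_t,b))$ is uniformly within $\epsilon$ of a polynomial of degree less than $s$ on $[-w,w]$. Then*

$$v(f)\le C_1w^{-2\beta}\big(L/w+\epsilon^2\big),$$

*where $C_1$ depends only on $m$, $\kappa$ and $s$.*

*Proof.* Assume $L<\infty$. Let $\mathcal E(b,p)$ be the squared prediction error averaged over uniform $(q,u)$, so that $\mathbb E\,\mathcal E=L$. Call a triple *good* if the polynomial approximation holds.

*Step 1: one segment.* Fix $(b,p)$ and a good triple. Write $\|\cdot\|_I$ and $\|\cdot\|_-$ for the $L^2(dt/2w)$ norms on $[-w,w]$ and $[-w,0]$. By equivalence of norms and rescaling, polynomials of degree less than $s$ satisfy

$$\|\Pi\|_I\le A_s\|\Pi\|_-,$$

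with $A_s$ independent of $w$. Summing over coordinates gives the same constant for $\mathbb R^d$-valued polynomials.

Put

$$y(t)=f\big(b,\Phi((q,p),(u_t,b))\big)-f(b,p).$$

Let $\Pi$ be the approximating polynomial minus $f(b,p)$, and let $\Delta$ be the $\|\cdot\|_I$ norm of the prediction error along the segment. Then $\|y-\Pi\|_I\le\Delta+\epsilon$. By (N1), $y$ vanishes for $t<0$, so $\|\Pi\|_-\le\Delta+\epsilon$. Therefore

$$\|y\|_I\le(1+A_s)(\Delta+\epsilon).$$

*Step 2: one pose.* By (N2), the mean of $\Delta^2$ over all triples is at most $\mathcal E(b,p)/(\kappa w)$. Let $\pi^0_{b,p}\le\pi_{b,p}$ be the part of the outcome law that comes from good triples. Step 1 gives

$$\int\|f(b,p')-f(b,p)\|^2\,\pi^0_{b,p}(dp')\le B(b,p):=2(1+A_s)^2\Big(\frac{\mathcal E(b,p)}{\kappa w}+\epsilon^2\Big).$$

*Step 3: neighboring poses.* Let $p,\tilde p$ be as in (N3). Removing the bad triples loses mass at most $\kappa/4$ from each law. Hence $\pi^0_{b,p}\wedge\pi^0_{b,\tilde p}$ has mass at least $\kappa/2$. Integrating the squared triangle inequality through $f(b,p')$ against this measure yields

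$$\|f(b,p)-f(b,\tilde p)\|^2\le\frac4\kappa\big(B(b,p)+B(b,\tilde p)\big).\tag{4}$$

*Step 4: chaining.* Let $0<\rho\le1$. Suppose $h:[0,1]\to\mathbb R^d$ and $A\ge0$ satisfy

$$\|h(y)-h(\tilde y)\|^2\le A(y)+A(\tilde y)\quad\text{whenever }|y-\tilde y|\le\rho.$$

Divide $[0,1]$ into $N=\lceil2/\rho\rceil$ equal intervals, and draw a uniform point $y_j$ from each. Any two points $y,\tilde y$ are joined through these points by at most $N+1$ steps of length at most $\rho$. By Cauchy–Schwarz,

$$\|h(y)-h(\tilde y)\|^2\le(N+1)\Big(A(y)+A(\tilde y)+2\sum_jA(y_j)\Big).$$

Averaging over the $y_j$ and over independent uniform $y,\tilde y$ gives

$$\operatorname{Var}h\le(N+1)^2\int A\le16\rho^{-2}\int A.$$

By (4), this applies along each coordinate line of $P$, with $\rho=\kappa w^\beta$ and $A=4B/\kappa$. Under a product law, the variance is at most the sum of the expected one-coordinate variances (the Efron–Stein inequality). Integrating over $b$, we obtain

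$$v(f)\le64\,m\,\kappa^{-3}w^{-2\beta}\,\mathbb EB,$$

which proves the lemma. □

### A.2 Proofs of Theorem 1 and Proposition 2

**Theorem 1(a).** By Taylor's theorem, every triple is good with $\epsilon=Mw^s$. Thus, for all $w\le w_0$,

$$v(f)\le C_1\big(Lw^{-2\beta-1}+M^2w^{2(s-\beta)}\big).\tag{5}$$

If $v=v(f)>0$, take

$$w=\min\Big\{w_0,\ \Big(\frac{v}{2C_1M^2}\Big)^{1/(2s-2\beta)}\Big\}.$$

The second term on the right of (5) contributes at most $v/2$. Hence $L\ge vw^{2\beta+1}/(2C_1)$, which gives (1).

**Theorem 1(b).** Put $\rho=\sqrt{r/m}$ and define

$$f_i=\psi_i(q)\quad(i\le d-m),\qquad f_{d-m+i}=\rho Y_i(p)+\sqrt{1-\rho^2}\,\psi_{d-m+i}(q)\quad(i\le m).\tag{6}$$

This encoder is white and has $v(f)=\mathcal T_Y(f)=r$. It is injective: its first $n$ coordinates determine $q$, and its last $m$ then determine $p$.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,\frac12]$ and to one on $[1,\infty)$. For $w\le1$, define $\Phi_w$ by replacing each $t_+^\beta$ in Assumption S with $\zeta(t/w)t_+^\beta$. The replacement changes the value by at most $w^\beta$, and only when $|t|\le w$. Since $\Psi$ is Lipschitz on compact sets,

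$$\mathbb E\|\Phi-\Phi_w\|^2\le Cw^{2\beta+1}.$$

On bounded sets, the $j$-th derivative of the replacement is $O(w^{-(j-\beta)_+})$. By the chain rule, an action derivative of $\Phi_w$ of order $s$ is a sum of products of such derivatives, with bounded coefficients and with orders satisfying $\sum_i j_i\le s$. Since $\sum_i(j_i-\beta)_+\le s-\beta$, it is $O(w^{\beta-s})$.

Let $C_d$ bound the directional derivatives of order $s$ of $\psi$ on $Q$. The predictor $G(x,a)=f(b,\Phi_w(x,a))$ has action derivatives of order $s$ bounded by $C_d+C_2\rho w^{\beta-s}$, where $C_2$ is independent of $d$. Set

$$M_0=\max\{2C_d,\,2C_2,\,\sqrt d\},\qquad w=(2C_2\rho/M)^{1/(s-\beta)}\le1.$$

The corresponding latent predictor lies in $\mathcal G_s(M)$. Its risk is

$$12\rho^2\,\mathbb E\|\Phi-\Phi_w\|^2\le Cr(\sqrt r/M)^\nu.$$

If instead $s\le\beta$, then $t_+^\beta$ has a locally Lipschitz derivative of order $s-1$. The exact predictor $f(b,\Phi(x,a))$ is then admissible for large $M$. □

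**Proposition 2.** Given $(q,p,b)$, the arrangement is fixed. Take $w=\min\{w_0,(\kappa^2/4K)^2\}$. The segment meets the arrangement with probability at most $K\sqrt w/\kappa\le\kappa/4$, and otherwise the prediction is affine in $t$. Lemma 1 with $s=2$ and $\epsilon=0$ gives $L\ge w^{2\beta+1}v(f)/C_1$. □

### A.3 Proof of Theorem 3

Constants in this subsection may depend on $d$, $D$ and $\mu$. Both activations $\sigma$ have bounded derivatives of every positive order and satisfy

$$\sigma(t)-\sigma(-t)=t,\qquad |\sigma(t)-t_+|\le Ce^{-|t|/2}.$$

Consequently $\chi(t)=\sigma(t+1)-\sigma(t)$ satisfies $|\chi(t)-\mathbf 1_{t>0}|\le Ce^{-|t|/2}$.

**Lemma 2 (One hand coordinate nearly satisfies SIGReg).** *For every large integer $k$, there is a network $\phi:[0,1]\to\mathbb R^d$ with $D$ hidden layers and squared parameter norm at most $e^{Ck}$ such that $\mathcal R(\phi(q_1))\le(C/k)^k$.*

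*Proof.* We use the following facts about $k$-point Gauss–Hermite quadrature for $\mathcal N(0,1)$ (Szegő, 1975). It is exact in degrees below $2k$, and its nodes $z_j$ lie in $[-2\sqrt k,2\sqrt k]$. In terms of the orthonormal Hermite polynomials $\mathsf H_i$, its weights and Lagrange polynomials are

$$\varpi_j=\Big(\sum_{i<k}\mathsf H_i(z_j)^2\Big)^{-1},\qquad \ell_j(z)=\varpi_j\sum_{i<k}\mathsf H_i(z_j)\mathsf H_i(z).$$

Cramér's inequality gives $|\mathsf H_i(z)|\le2e^{z^2/4}$ (Abramowitz & Stegun, 1964, 22.14.17).

Take the product rule in $\mathbb R^d$, and reuse the notation $z_j,\varpi_j,\ell_j$ for its $N=k^d$ nodes, weights and Lagrange polynomials. The facts above give $\varpi_j\ge e^{-Ck}$. For any fixed $C'$, they also give $|\ell_j|\le e^{Ck}$ on the ball of radius $C'\sqrt k$, with $C$ depending on $C'$.

Let $h=e^{-Ak}$ for a large constant $A$. For points $y_1<\dots<y_{N-1}$ to be chosen, set

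$$\phi(y)=z_1+\sum_{j<N}(z_{j+1}-z_j)\,\chi\Big(\frac{y-y_j}{h^2}\Big).$$

Define $\tilde\phi$ by replacing the $j$-th factor $\chi$ with $\mathbf 1_{y>y_j}$ outside the window $|y-y_j|\le h$. Then

$$\|\phi-\tilde\phi\|_\infty\le CN\sqrt k\,e^{-1/(2h)}.\tag{7}$$

If the windows are disjoint, $\tilde\phi$ rests at $z_1,\dots,z_N$ in turn and moves only inside the windows. The image of Lebesgue measure on the windows is a measure $\varrho$ that does not depend on their positions. It has mass $2h(N-1)$ and is supported in a ball of radius $C'\sqrt k$.

Choose the time spent resting at $z_j$ to be

$$T_j=\varpi_j-\int\ell_j\,d\varrho.$$

These times are positive when $A$ is large. Since $\sum_j\ell_j=1$, they sum to $1-2h(N-1)$. They therefore determine disjoint windows in $[0,1]$. For every polynomial $\Pi$ of total degree less than $k$, we have $\Pi=\sum_j\Pi(z_j)\ell_j$, and so

$$\int_0^1\Pi(\tilde\phi(y))\,dy=\sum_jT_j\Pi(z_j)+\int\Pi\,d\varrho=\sum_j\varpi_j\Pi(z_j).$$

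Thus $\tilde\phi(q_1)$ has the standard Gaussian moments in all degrees below $k$.

By Taylor's formula for $e^{it}$, the two characteristic functions differ on the support of $\mu$ by at most

$$2(C\sqrt k)^k/k!\le(C''/\sqrt k)^k.$$

The error (7) is smaller than this for large $k$. Squaring and integrating gives the bound on $\mathcal R$.

Finally, $\phi$ needs one hidden layer with $2(N-1)$ units and parameters of size $O(h^{-2}+\sqrt k)$. Further layers pass it on exactly through $\sigma(t)-\sigma(-t)=t$. The squared parameter norm is at most $e^{Ck}$. □

*The infimum.* The model $f=\phi(q_1)$, $g_\theta=\phi(b_1)$ has zero prediction risk. Its objective is at most $\alpha(C/k)^k+\eta e^{Ck}$. Given any $\delta\in(0,1)$, take $k=\lfloor\delta\log(1/\eta)/(2C)\rfloor$. The first term is then $o(\eta)$, and the second is at most $\eta^{1-\delta/2}$. Hence $\inf\mathcal J_\eta\le\eta^{1-\delta}$ for small $\eta$. Every model within the stated tolerance therefore satisfies

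$$L\le2\eta^{1-\delta},\qquad \alpha\mathcal R\le2\eta^{1-\delta},\qquad \|\theta\|^2\le2\eta^{-\delta}.\tag{8}$$

*Smoothness of the predictor.* Put $W=1+\|\theta\|$, which bounds the operator norm of every weight matrix. Along a unit-speed action line, the $j$-th derivative of hidden layer $l$ has norm at most $C_{l,j}W^{lj}$ for $j\ge1$.

This follows by induction on $l$. The $i$-th derivative of the preactivation is $O(W^{(l-1)i+1})$, and hence $O(W^{li})$. The chain rule forms coordinatewise products of these derivatives with total order $j$, multiplied by bounded derivatives of $\sigma$. The Euclidean norm of a coordinatewise product is at most the product of the norms, so the constants do not depend on the widths. It follows that $g_\theta\in\mathcal G_s(M)$ with $M=C_sW^{(D+1)s}$.

*Conclusion.* Let $\gamma=\varepsilon/(8\beta+4)$. Choose an integer $s\ge\beta+1/\gamma$, and then set

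$$\delta=\min\Big\{\frac\varepsilon4,\ \frac1{(D+1)s}\Big\}.$$

By (8), $M^2\le C/\eta$. Applying (5) with $w=\eta^\gamma$ gives

$$v(f)\le C\big(\eta^{1-\delta-\varepsilon/4}+\eta^{-1}\eta^{2}\big)\le\eta^{1-\varepsilon}$$

for small $\eta$. The bound on $\mathcal R$ follows from (8). □

**An immovable object.** If $\Phi=p$, take $f=\phi(p_1)$ and $g_\theta(z,a)=z$. For $k$ large enough, the objective is $O(\eta)$. Also $v(f)\to d$ as $k\to\infty$, by the moment identities and (7).

### A.4 Proof of Proposition 4

Write $T=\mathcal T_Y(f)$. With $C$ from Theorem 1(b), set

$$r=\min\{m,\ M^2(\lambda/2C)^{2/\nu}\}.$$

The model in Theorem 1(b) has gain at least $\lambda r/2$. A model with half the supremal gain therefore has $\lambda T-L\ge\lambda r/4$, and so $T\ge r/4$.

Its gain is positive, so $L\le\lambda T$. The right side of (1) increases with $v(f)$, and $T\le v(f)$. Since $T\le m\le M^2$, we obtain $cT(\sqrt T/M)^\nu\le\lambda T$. Hence

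$$T\le\min\{m,\ M^2(\lambda/c)^{2/\nu}\}.\qquad□$$

### A.5 Proof of Theorem 5

We omit the index $M$. The hypothesis on $s$ gives $s>\beta$ and $\nu<2$.

*Step 1: the object is recovered.* Use the encoder (6) with $\rho=1$ and the predictor $f(b,\Pi(x,a))$, where $\Pi$ is a polynomial approximation to $\Phi$ in $L^2$. Each such predictor is admissible for large $M$. Thus $\inf\mathcal F_\lambda\to0$, and the given models have $L\to0$ and $\mathcal T_Y\to m$.

Rotating the latent preserves the objective and the predictor class. By the singular value decomposition, we may write $f=(f^1,f^2)\in\mathbb R^m\times\mathbb R^{d-m}$, where $f^2$ is uncorrelated with $Y$ and $\mathbb E[Y(f^1)^\top]$ is symmetric with eigenvalues $\sigma_i\in[0,1]$. Then $\mathcal T_Y=\sum_i\sigma_i^2$, and

$$\mathbb E\|f^1-Y\|^2=2\sum_i(1-\sigma_i)\le2(m-\mathcal T_Y)\to0.$$

Split the prediction and the risk accordingly, as $(G^1,G^2)$ and $L=L_1+L_2$.

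*Step 2: a comparison model.* In the span of $\psi_1,\dots,\psi_d$, choose $d-m$ orthonormal functions $\tilde\psi$ that are orthogonal to the $m$ coordinates of $f^1$. Their directional derivatives of order $s$ have joint norm at most $C_d$. The encoder $\tilde f=(f^1,\tilde\psi)$ is white and has the same $\mathcal T_Y$ as $f$.

Put $\vartheta=(1-C_d^2/M^2)^{1/2}$ and $\tilde G=(\vartheta G^1,\tilde\psi(b))$. Its smoothness constant is at most $(\vartheta^2M^2+C_d^2)^{1/2}=M$. By convexity and Assumption C, its risk is at most

$$L_1+(1-\vartheta)\,\mathbb E\|f^1(X')\|^2\le L_1+\Lambda mC_d^2M^{-2}.$$

The predictor $\tilde G$ reads the state, so we must make the encoder injective. Fix a Borel injection $\iota:Q\times P\to[0,1)$. Replace the first coordinate of $\tilde f$ by

$$h\big(\lfloor\tilde f_1/h\rfloor+\iota\big),$$

and whiten again using the symmetric inverse square root of the covariance. For small $h>0$ the result is injective, and it converges to $\tilde f$ in $L^2$ as $h\to0$. By Assumption C, the risk converges as well. Therefore

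$$\inf\mathcal F_\lambda\le L_1+\lambda\big(m-\mathcal T_Y(f)\big)+O(M^{-2}).$$

Near-optimality now gives $L_2\le o(M^{-\nu})+O(M^{-2})=o(M^{-\nu})$.

*Step 3: the other coordinates forget the object.* Apply (1) to $f^2$ and the state-reading predictor $G^2$. Since $v(f^2)\le d\le M^2$ for large $M$,

$$c\,v(f^2)^{1+\nu/2}\le M^\nu L_2\to0.$$

Taking $\phi(q)=\mathbb E[f^2(X)\mid q]$ proves (2).

*Step 4: planning.* Let $E(x)=(Y(p),\phi(q))$. By (2), Assumption C and $L\to0$, the difference $G(X,a)-E(X')$ tends to zero in $L^2$ under the training law. Both terms remain bounded in $L^2$.

Let the pool have $N$ candidates, and suppose the current state has density at most $\Gamma$. Each state–candidate pair then has density at most $\Gamma$. By a union bound, the executed pair has density at most $N\Gamma$, so the next state has density at most $N\Lambda\Gamma$. Over a fixed number of rounds, these densities are bounded uniformly in $M$.

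The convergence of $G-E(X')$ thus holds for every candidate in every round. By (2), $f(X_{\rm goal})-E(X_{\rm goal})$ also tends to zero in $L^2$. The inequality

$$\big|\|y\|^2-\|\tilde y\|^2\big|\le\|y-\tilde y\|\,(\|y\|+\|\tilde y\|)$$

and Cauchy–Schwarz give (3).

Candidates with the same $b$ have the same hand term. The excess object cost of the executed candidate is therefore at most twice the largest of the $N$ errors in (3), and its expectation tends to zero. □

## B VERIFICATION OF THE EXAMPLES

In each example, $q$ is drawn uniformly and independently of the stroke. We use the elementary fact that a strip of width $O(w)$ meets a fixed compact arc of nonvanishing curvature in length $O(\sqrt w)$.

### B.1 Pick-and-place and the slider

For pick-and-place, draw a uniform unit vector $\mathbf n$ and a uniform $y_1$. For $w\le\frac14$, set $y_0=p+(\frac12-t)\mathbf n$. Condition (N1) is immediate. The point $y_0$ has density $O(1/w)$ on an annulus, which gives (N2). For $t>0$ the outcome is uniform on $P$ whatever $p$ is, which gives (N3) with $\beta=0$.

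Consider a hyperplane with unit normal $(\alpha_0,\alpha_1)$. If $\|\alpha_1\|\ge\frac12$, the randomness of $y_1$ bounds the probability of meeting it by $O(w)$. Otherwise the strip estimate for the circle gives $O(\sqrt w)$. The nudges are therefore curved.

Assumption S holds with $\tau=\frac14-\|y_0-p\|^2$ and $\Phi=p+\tau_+^0(y_1-p)$. The grasp probability does not depend on $p$, so $X'$ is uniform and Assumption C holds.

For the slider, take $u_t=p+t$. Conditions (N1) and (N2) are immediate. Half of the outcome law is uniform on $[p,p+w]$, which gives (N3) with $\beta=1$. Assumption S holds because $\Phi=p+(u-p)_+$.

### B.2 Planar pushing

We work in physical coordinates, since rescaling the pose box only changes constants. Consider one object with pose $p\in\mathbb R^3$. Let $\mathbf x(p,\varsigma)$ be the position of its boundary point with arc length $\varsigma$, and let $J=\partial_p\mathbf x$. A force $F$ at that point produces the wrench

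$$J^\top F=\big(F,\ (\mathbf x-(p_1,p_2))\times F\big)$$

and the motion $\dot p=AJ^\top F$, where $A$ is positive definite. A finger with velocity $\mathbf e$ sticks while $F=(JAJ^\top)^{-1}\mathbf e$ lies strictly inside the friction cone. The pose then solves the smooth equation

$$\dot p=V(p,\varsigma,\mathbf e):=AJ^\top(JAJ^\top)^{-1}\mathbf e.$$

**Local nudges.** Fix a pose $p_0$ and a point $\varsigma_0$ inside a smooth boundary arc, with inward normal $\mathbf n$. Let $\mathbf e(\varphi)$ be the unit vector of angle $\varphi$. Choose $\varphi_0$ so that $\mathbf e(\varphi_0)$ is a positive multiple of $JAJ^\top\mathbf n$. The corresponding force is normal, so it lies strictly inside the cone. Also $\mathbf e(\varphi_0)\cdot\mathbf n>0$, so the approach is transversal.

Draw $(\varsigma,\varphi,l)$ uniformly from a small box around $(\varsigma_0,\varphi_0,l_0)$, where $l_0>0$ is small. Set

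$$y_0=\mathbf x(p,\varsigma)-l\,\mathbf e(\varphi),\qquad y_1=\mathbf x(p,\varsigma)+t\,\mathbf e(\varphi).$$

For $p$ near $p_0$ and small $w$, the stroke touches nothing when $t<0$. When $t>0$ it sticks throughout the contact and disturbs no other object. This gives (N1).

The difference $y_1-y_0$ determines $(\varphi,l+t)$. By transversality, $y_1$ then determines $(\varsigma,t)$. So $(\varsigma,\varphi,l,t)\mapsto(y_0,y_1)$ is a diffeomorphism on the small box, with Jacobian bounded away from zero. This gives (N2).

**Overlap.** For $t=w\rho>0$, the rescaled displacement $(\Phi-p)/w$ extends smoothly to $w=0$, where it equals $V(p,\varsigma,\rho\mathbf e(\varphi))$. At $p=p_0$, this is a local diffeomorphism in $(\varsigma,\varphi,\rho)$ near $(\varsigma_0,\varphi_0,\frac12)$. Indeed, $(\varphi,\rho)\mapsto F$ is a local diffeomorphism for each $\varsigma$. The map $(\varsigma,F)\mapsto J^\top F$ has Jacobian $\pm\,\partial_\varsigma\mathbf x\times F$, which is nonzero because $F$ is normal.

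By the inverse function theorem with parameters, there is $\delta>0$ with the following property. For $p$ near $p_0$ and $w\le\delta$, the law of $(\Phi-p)/w$ dominates $\delta$ times Lebesgue measure on one fixed ball of radius $\delta$. Two such poses at distance at most $\delta w$ therefore have outcome laws whose overlap is bounded below, uniformly in $w$.

**Covering.** For each object, cover its compact pose box by finitely many of these neighborhoods. At a given configuration, choose an object uniformly. Then choose uniformly among the neighborhoods that contain its pose. Conditions (N1) and (N2) survive this mixture. Sufficiently close poses share a neighborhood, so (N3) holds with $\beta=1$.

**Curvature.** Suppose $\varsigma_0$ is chosen where the boundary curvature is nonzero. The segment can meet a hyperplane with unit normal $(\alpha_0,\alpha_1)$ only if

$$(\alpha_0+\alpha_1)\cdot\mathbf x(p,\varsigma)-\alpha_0\cdot l\mathbf e(\varphi)$$

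lies in a given interval of length $2w$. If $\|\alpha_0\|\ge\frac13$, this has probability $O(w)$, because $l\mathbf e(\varphi)$ has a bounded planar density with bounded support. Otherwise $\|\alpha_0+\alpha_1\|\ge\frac13$, and the strip estimate in $\varsigma$ gives $O(\sqrt w)$. The bound survives the mixture, so the nudges are curved. □
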